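# Pricing the Hypothesis Verifier in Learning from Language Feedback with Matching Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the theory of learning from language feedback (LLF) of Xu et al. (2025), an agent reads feedback through a bounded, unbiased hypothesis verifier. Its regret is controlled by the transfer eluder dimension and the metric entropy that the verifier induces. We determine how small the best verifier can make these quantities. Suppose that messages have $m$ bits and that each of $K$ unknown rewards is the mean of a known statistic of $n$ messages. For $n=1$, the squared loss gives $\sqrt T$ regret whatever $m$ is. For $n\ge2$ and $m\gtrsim\log(n/\epsilon)$, we prove that the worst-case optimum at accuracy $\epsilon$ is dimension $\Theta(Knm)$ and entropy $\Theta(Kn^2m^2/\epsilon^2)$. One construction attains both bounds, and one problem forces both on every verifier. For horizons up to exponential in $m$, no verifier then brings the guarantee of the HELiX algorithm below order $K^{1/2}(nm)^{2/3}T^{5/6}$. This is also the actual worst-case regret of HELiX when one verifier must serve every value of a known fallback reward. Without a verifier, regret $O(\sqrt{nKT})$ is achievable.

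## 1 Introduction

An agent that learns from written feedback must decide which explanations of that feedback to believe. Xu et al. (2025) assign this job to a *hypothesis verifier*: a bounded loss that scores one hypothesis against one message, and whose expectation is minimized by the truth. Their algorithm HELiX has regret $\widetilde O(T^{3/4}d^{1/2}(\log N)^{1/4})$, where $d$ is the transfer eluder dimension and $N$ is a covering number. Both depend on how hypotheses are represented and scored. Xu et al. end by asking how the design of hypotheses affects complexity.

In one case a good design is known. If the reward is the mean of a score given to a single message, the squared loss yields $\sqrt T$ regret, however long the messages are.

Some qualities, however, show only when messages are compared. An instruction is unambiguous to the extent that two readers, asked independently to restate it, agree. Such a problem is statistically easy: play each action twice and run a bandit algorithm on the agreement. But does it have a good verifier?

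We say that a problem has *order $n$* if its rewards are means of a statistic of $n$ messages. We answer the question for every $n\ge2$, in the worst case and up to constant factors.

**First, we construct a verifier for every problem of finite order.** Its dimension is $O(Knm)$ and its entropy is $O(Kn^2m^2/\epsilon^2)$. Both are polynomial in the message length, although a feedback distribution can have $2^m-1$ free parameters.

**Second, we prove that neither bound can be improved.** A single problem forces both on every verifier, even one designed with full knowledge of the feedback mapping. With two actions and $n=2$, the guarantee of Xu et al., at the scale they prescribe, stays linear in $T$ for exponentially long horizons.

**Third, we identify the regret of HELiX under its best verifier.** The exponent is $5/6$, and the dependence on $K$, $n$ and $m$ is also tight.

**Table 1.** Worst-case complexity by order. The theorems give the parameter ranges and quantifiers.

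| | Order 1, squared loss | Order $n\ge2$, best verifier |
|---|---|---|
| Transfer eluder dimension | $\le K$ | $\Theta(Knm)$ |
| Entropy | $\widetilde O(K)$ | $\Theta(Kn^2m^2/\epsilon^2)$ |
| HELiX with its general radius | $\widetilde O((KT)^{3/4})$ | $\Theta(K^{1/2}(nm)^{2/3}T^{5/6})$ |
| Fast-rate form of the guarantee | $\widetilde O(K\sqrt T)$ | $\Omega(K^{1/2}(nmT)^{3/4})$ |
| Regret without a verifier | $O(\sqrt{KT})$ | $O(\sqrt{nKT})$ |

## 2 Learning from Language Feedback with a Chosen Verifier

We recall the model of Xu et al. and then define the order of a problem. Throughout, $c$ and $C$ denote positive absolute constants, and $\log$ is the natural logarithm.

### 2.1 Formal Setup

There are finite sets of actions $\mathcal A$, hypotheses $\mathcal H$ and messages $\mathcal O$, with $2\le|\mathcal O|\le2^m$. A hypothesis $\eta$ specifies rewards $r_\eta(a)\in[0,1]$ and feedback laws $f_\eta(a)\in\Delta(\mathcal O)$.

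In rounds $t=0,\dots,T-1$, the agent plays $A_t$ and observes only $O_t\sim f_{\eta^*}(A_t)$. It knows the map $\eta\mapsto r_\eta$, but not the true hypothesis $\eta^*$. Its regret is $\mathbb E\sum_t[\max_a r_{\eta^*}(a)-r_{\eta^*}(A_t)]$.

We call an action a *fallback* if its reward is the same under all hypotheses. The other actions are *uncertain*, and $K\ge1$ is their number.

### 2.2 The Verifier and Its Two Parameters

**Definition 1 (Verifier).** A verifier is a function $\ell:\mathcal A\times\mathcal O\times\mathcal H\to[0,1]$ such that, for all $a,\eta,\eta'$,
$$D_a(\eta,\eta'):=\mathbb E_{O\sim f_\eta(a)}[\ell(a,O,\eta')-\ell(a,O,\eta)]\ge0 .$$

These are the boundedness and unbiasedness conditions used in the analysis of Xu et al. (their Assumptions 2 and 3).

**Definition 2 (Dimension and entropy).** The *transfer eluder dimension* $d_\ell(\epsilon)$ is the supremum of the lengths of action sequences $a_1,a_2,\dots$ with the following property. For some $\epsilon'\ge\epsilon$, each index $j$ has a pair $\eta,\eta'$ with
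$$\sum_{i<j}D_{a_i}(\eta,\eta')\le\epsilon'^2\qquad\text{and}\qquad|r_\eta(a_j)-r_{\eta'}(a_j)|>\epsilon'.$$
The *covering number* $N_\ell(\alpha)$ is the size of the smallest subset of $\mathcal H$ that is an $\alpha$-cover for the distance $\max_{a,o}|\ell(a,o,\eta)-\ell(a,o,\eta')|$. Its logarithm is the *entropy*.

Actions may repeat in the sequence, as the regret proof of Xu et al. requires. Hence, when $d_\ell(\epsilon)$ is finite,
$$|r_\eta(a)-r_{\eta'}(a)|>\epsilon\quad\Longrightarrow\quad D_a(\eta,\eta')>\epsilon^2/d_\ell(\epsilon).\tag{1}$$
Otherwise $d_\ell(\epsilon)+1$ copies of $a$ would form an admissible sequence.

HELiX tracks the losses $L_t(\eta)=\sum_{i<t}\ell(A_i,O_i,\eta)$. At time $t\ge1$, it permanently discards each $\eta$ with $L_t(\eta)>\min_{\eta'\in\mathcal H}L_t(\eta')+\beta_t$, where
$$\beta_t=\sqrt{2t\Lambda_t}+2\alpha t,\qquad\Lambda_t=\log\!\big(10N_\ell(\alpha)\,t^2T/3\big).\tag{2}$$
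After a random first action, it plays an action maximizing $\max_\eta r_\eta(a)$, where $\eta$ ranges over the surviving hypotheses. Its consensus step also selects such an action.

The guarantee of Xu et al. (their Theorems 1 and 2) has leading terms
$$\mathfrak B=\epsilon T+\sqrt{d_\ell(\epsilon)\,\beta_T\,T}.\tag{3}$$
When there is a fallback, their choice of scales is $\epsilon=\alpha=T^{-2}$. We also allow both scales to be optimized.

### 2.3 Measuring How Feedback Encodes Reward

**Definition 3 (Order).** A problem has *order $n$ with error $\xi$* if there is a decoder $g:\mathcal A\times\mathcal O^n\to[0,1]$ such that, for all $a$ and $\eta$,
$$\big|r_\eta(a)-\mathbb E\,g(a,O_1,\dots,O_n)\big|\le\xi,\qquad O_i\sim f_\eta(a)\text{ independently}.$$
When $\xi=0$, we say that it has *order $n$*.

Order 1 is the setting of Theorem 3 of Xu et al. Every order-$n$ problem is easy for an agent that knows $g$. It can treat $n$ consecutive plays as one pull of a bandit whose arms are the uncertain actions and the best fallback. With $k$ arms and rewards in $[0,1]$, regret $O(\sqrt{kt})$ over $t$ pulls is achievable (Audibert and Bubeck, 2009). This gives LLF regret $O(\sqrt{nKT})$.

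Approximate finite order is also necessary for a useful verifier to exist.

**Proposition 1.** *Let $\epsilon\in(0,1)$, $1\le d_\ell(\epsilon)<\infty$ and $\gamma=\epsilon^2/d_\ell(\epsilon)$. Then the problem has order $\lceil8\gamma^{-2}\log(N_\ell(\gamma/2)/\epsilon)\rceil$ with error $2\epsilon$.*

The proof is in Appendix D.

## 3 The Price of a Verifier

### 3.1 Every Problem of Finite Order Has a Verifier with Polynomial Parameters

**Theorem 1.** *Let $\epsilon\in(0,1]$ and $m\ge\log_2(2n/\epsilon)$. Every problem of order $n$ with error $\epsilon/8$ has a verifier such that*
$$|r_\eta(a)-r_{\eta'}(a)|^2\le Cnm\,D_a(\eta,\eta')\quad\text{whenever }|r_\eta(a)-r_{\eta'}(a)|>\epsilon,\tag{4}$$
*and*
$$d_\ell(\epsilon)\le CKnm,\qquad\log N_\ell(0)\le CKn^2m^2/\epsilon^2 .$$

The verifier represents a feedback law by a short list of corrections to the uniform law. Each correction consists of a step size and fewer than $n$ example messages. The loss is the log loss of the corrected law plus a charge for each correction. If a list predicts the wrong reward, the decoder supplies a correction that saves more than it costs. So the best list predicts the reward accurately. Appendix A gives the proof.

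### 3.2 No Verifier Does Better

**Theorem 2.** *Let $K\ge1$, $m\ge120$ and $2\le n\le2^{m/40}$. There is an order-$n$ problem with $m$-bit messages, $K$ uncertain actions and one fallback of arbitrary reward $v$, on which every verifier satisfies the following.*

1. *For all $\epsilon\le c$, we have $d_\ell(\epsilon)\ge cKnm$.*
2. *If $2^{-m/40}\le\epsilon\le c$ and $d_\ell(\epsilon)<\infty$, then*
$$\log N_\ell(\alpha)\ge cKn^2m^2/\epsilon^2\qquad\text{for all }0\le\alpha\le\epsilon^2/d_\ell(\epsilon).$$

Appendix B gives the proof. It is unchanged if further hypotheses are added to the class. Coarser covers than those in part 2 are of no use at accuracy $\epsilon$, because the term $2\alpha T$ in $\beta_T$ then already contributes more than $\epsilon T$ to (3).

**Remark 1.** Part 2 bounds the length of the hypothesis text. A verifier that reads only $b$ bits of a hypothesis has $N_\ell(0)\le2^b$, so finite dimension requires $b=\Omega(Kn^2m^2/\epsilon^2)$. Yet a transcript of $O(Knm/\epsilon^2)$ bits estimates each reward to root-mean-square error $\epsilon$. A verifiable hypothesis can therefore need to be longer, by a factor of order $nm$, than all the feedback needed to learn the rewards.

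### 3.3 The Square-Root Guarantee Stops at Order One

**Corollary 1.** *Take the problem of Theorem 2, and let $CK^3(nm)^4\le T\le2^{m/20}$. For every verifier:*

1. *At the scales $\epsilon=\alpha=T^{-2}$, we have $\mathfrak B\ge cT$.*
2. *At all scales, $\mathfrak B\ge cK^{1/2}(nm)^{2/3}T^{5/6}$.*
3. *If $\beta_T$ is replaced by $\log N_\ell(\alpha)+\alpha T$, then $\mathfrak B\ge cK^{1/2}(nmT)^{3/4}$ at all scales.*

Part 3 uses the form of radius that gives $\sqrt T$ regret for the squared loss. Thus even a verifier that concentrated as well as the squared loss would not recover that guarantee at order two. The proof is in Appendix D.

## 4 HELiX with Its Best Verifier

Corollary 1 limits a guarantee. We now show that the algorithm itself incurs the same rate. Whether $\ell$ is a verifier does not depend on the fallback reward $v$, and neither do its two parameters. We therefore ask one verifier to serve every $v$.

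**Theorem 3.** *Let $n\ge2$ and $K^3(nm)^4\le T\le2^{m/20}$. Run HELiX with the radius (2) and any tie-breaking rule.*

1. *Every order-$n$ problem has a verifier, independent of the fallback rewards, such that for $\alpha=T^{-2}$ and every true hypothesis,*
$$\mathrm{Regret}(T)\le CK^{1/2}(nm)^{2/3}T^{5/6}.$$
2. *On the problem of Theorem 2, for every verifier and every $\alpha\ge0$, there are a fallback reward $v$ and a true hypothesis such that*
$$\mathrm{Regret}(T)\ge cK^{1/2}(nm)^{2/3}T^{5/6}.$$

The exponent arises as follows. HELiX needs about $d^2\log N/\epsilon^4$ rounds to reach average regret $\epsilon$. By Theorems 1 and 2, the best verifier makes this $K^3(nm)^4/\epsilon^6$. The proof is in Appendix C.

## 5 Related Work

The LLF model, the transfer eluder dimension and HELiX are due to Xu et al. (2025), who build on Russo and Van Roy (2013). Our regret upper bound follows their optimism argument. Misra et al. (2024) and Li et al. (2026) give guarantees for particular kinds of language feedback. Bakhtiari et al. (2026) show limits of eluder-based analyses for generalized linear models. We know of no earlier matching bounds that optimize over all verifiers. Lower bounds from the decision-estimation coefficient (Foster et al., 2021; Chen and Rakhlin, 2025) bound the minimax regret, which on our problem is only $O(\sqrt{nKT})$.

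A verifier is a bounded proper loss, so the closest earlier work is in property elicitation. The concave Bayes risk (Savage, 1971) and the convexity of level sets (Lambert et al., 2008; Frongillo and Kash, 2021) are standard tools there, and Lemma 4 uses the latter quantitatively. Casalaina-Martin et al. (2017) show that eliciting the 2-norm of a distribution exactly takes $|\mathcal O|-1$ real parameters with one observation, but one parameter with two. Frongillo et al. (2019) study the consequences for regression, and Hartline et al. (2020) optimize bounded scoring rules for incentives. Theorems 1 and 2 show that approximation brings the cost of a single observation down from exponential to polynomial in $m$, and they identify the polynomial.

Our construction uses boosting with a potential function (Trevisan et al., 2009; Vadhan and Zheng, 2013). Its tests depend on the current model, as in Dwork and Tankala (2025). Carenini and Seth (2026) use short boosted descriptions in property testing, and penalizing log loss by description length goes back at least to Barron and Cover (1991). Tilting by conditional expectations is what lets each of our steps gain $\epsilon^2/n$, where a hybrid argument would gain $\epsilon^2/n^2$.

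In the lower bound, the use of dyadic trees to obstruct uniform convexity comes from Banach space theory (Pisier, 1975; Cepedello Boiso, 1998). The messages that force large entropy contain one-bit roundings of the sign sketch of Alon et al. (1999).

## 6 Conclusion

We determined the worst-case cost of reading feedback one message at a time through an unbiased verifier. At order one, message length is irrelevant. From order two onward, the dimension grows linearly in the length and the entropy grows quadratically. Better verifier design alone therefore cannot give the HELiX analysis the rate of a learner that compares messages directly.

**Limitations and Open Questions.** Our lower bounds concern verifiers and HELiX, and the hard problem is deliberately easy for other learners. Theorem 3(2) uses the radius (2) and chooses $v$ after the verifier, whereas Theorem 2 and Corollary 1 hold for each fixed $v$. We do not rule out better rates from confidence sets that avoid sup-norm covering numbers.

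Some restriction relating $\epsilon$ or $T$ to $m$ is necessary, since the Brier score has entropy $O(K2^m\log(1/\alpha))$ at every accuracy. Our verifier is not claimed to be computationally efficient. It would also be useful to know which natural decoders, such as semantic agreement scores, have verifiers much cheaper than the worst case.

## Appendix A Construction of the Verifier

Let $M=|\mathcal O|$. For a decoder $g:\mathcal O^n\to[0,1]$, write $\phi(p)=\mathbb E_{p^{\otimes n}}\,g$.

**Lemma 1.** *Let $0<\xi\le1/8$, $\tau=\xi^2/n$, $H=\lceil(\log M+2)/\tau\rceil$ and $B=2\log M+\log(2/\tau)+3$. There is a set $X$ with $|X|\le(3M^n/\xi)^{H+1}$, together with values $y_x\in[0,1]$ and scores $S_x:\mathcal O\to[0,B]$, such that for every law $p$ and every $x\in X$,*
$$\mathbb E_pS_x-\min_{x'\in X}\mathbb E_pS_{x'}\ge\frac{2(\phi(p)-y_x)^2-4\xi^2}{n}.\tag{5}$$

*Proof.* Let $X$ be the nodes of the following tree of depth $H$. Each node $x$ carries a law $q_x$, and the root carries the uniform law.

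Consider a node of depth less than $H$ with law $q$. For $\mu\in\xi\mathbb Z\cap[-1,1]$ and $z\in\mathcal O^i$ with $0\le i\le n$, put
$$F_\mu(z)=\mathbb E\exp\big(4\mu\,[g(z,O'_{i+1},\dots,O'_n)-\phi(q)]\big),\qquad O'_j\sim q\text{ independently}.$$
For $i<n$, we have $\sum_oq(o)F_\mu(zo)=F_\mu(z)$. Give the node one child for each pair $(\mu,z)$ with $|z|<n$, carrying the law
$$q'(o)=\Big(1-\frac\tau2\Big)q(o)\frac{F_\mu(zo)}{F_\mu(z)}+\frac{\tau}{2M}.$$
There are at most $3M^n/\xi$ children, which gives the bound on $|X|$. Set
$$y_x=\phi(q_x),\qquad S_x(o)=\log\frac1{q_x(o)}+\tau\,\mathrm{depth}(x).$$
Since $q_x(o)\ge\tau/(2M)$ and $\tau H\le\log M+3$, the scores lie in $[0,B]$.

Fix $p$ and $x$, and let $\Delta=\phi(p)-y_x$. If $x$ has depth $H$, then
$$\mathbb E_pS_x\ge\log M+2=\mathbb E_pS_{\rm root}+2,$$
which implies (5).

Otherwise, choose $\mu$ with $|\mu-\Delta|\le\xi$. Hoeffding's lemma gives $\log F_\mu(\emptyset)\le(4\mu)^2/8=2\mu^2$. For independent $O_1,\dots,O_n\sim p$, telescoping gives
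$$\sum_{i=1}^n\mathbb E\log\frac{F_\mu(O_{1:i})}{F_\mu(O_{1:i-1})}=4\mu\Delta-\log F_\mu(\emptyset)\ge4\mu\Delta-2\mu^2\ge2\Delta^2-2\xi^2 .$$
Each $O_i$ is independent of $O_{1:i-1}$. Hence some fixed $z$ with $|z|<n$ satisfies
$$\mathbb E_{O\sim p}\log\frac{F_\mu(zO)}{F_\mu(z)}\ge\frac{2\Delta^2-2\xi^2}{n}.$$
Passing to the child $(\mu,z)$ lowers the expected score by at least this amount, less two costs. Mixing with the uniform law costs at most $-\log(1-\tau/2)\le\tau$, and the extra depth costs $\tau$. Since $2\tau=2\xi^2/n$, this proves (5). ∎

**Proof of Theorem 1.** For each uncertain action $a$, apply Lemma 1 to $g(a,\cdot)$ with $\xi=\epsilon/8$. The assumption on $m$ gives $B=O(m)$ and $\log|X|=O(n^2m^2/\epsilon^2)$.

Let $x(a,\eta)$ minimize $\mathbb E_{f_\eta(a)}S_x$, and define
$$\ell(a,o,\eta)=S_{x(a,\eta)}(o)/B.$$
On fallbacks, let $\ell=0$. This function is a verifier by construction. It depends on $\eta$ only through $K$ nodes, which gives the entropy bound.

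By (5), the value $y_{x(a,\eta')}$ is within $\sqrt2\,\xi$ of $\phi(f_{\eta'}(a))$. Suppose that $w=|r_\eta(a)-r_{\eta'}(a)|>\epsilon$. Allowing for the decoder's error under both hypotheses,
$$|\phi(f_\eta(a))-y_{x(a,\eta')}|\ge w-4\xi\ge w/2.$$
A second use of (5) gives
$$B\,D_a(\eta,\eta')\ge\frac{w^2/2-w^2/16}{n}\ge\frac{w^2}{3n},$$
which is (4).

Finally, take a sequence as in Definition 2. It contains no fallback. If an occurrence of $a$ is preceded by $i$ copies of $a$, its witnessing pair satisfies $iD_a\le\epsilon'^2$ and $D_a>\epsilon'^2/(3nB)$. Thus $i<3nB$, and $d_\ell(\epsilon)\le K(3nB+1)$. ∎

## Appendix B Lower-Bound Analysis

### B.1 Proof Sketch

**Step 1: Pass to a concave function.** A verifier can separate two laws from their midpoint only to the extent that its Bayes risk is strictly concave between them.

**Step 2: Find a nearly flat segment.** We build a binary tree of laws, of depth $\Omega(m)$, in which each law is the midpoint of its children and has a different reward from them. The Bayes risk varies by only $O(1/n)$ over the tree. So some split has concavity $O(1/(nm))$.

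**Step 3: Find many laws that cannot share a loss.** We build $\exp(\Omega(n^2m^2/\epsilon^2))$ laws such that mixing any two raises the reward by more than $\epsilon$. The birthday paradox supplies the factor $n^2$, and a sign sketch supplies $m^2/\epsilon^2$.

### B.2 The Hard Problem

Put $h=2\lfloor m/30\rfloor$. Then $h$ is even, $h\ge8$ and $m/20\le h\le m/15$. A *resolution* is an integer $R$ with $1\le R\le2^{m/40}$. Note that $n^2\le2^h$ and $R^2\le2^h$. Let $c_0=2^{-21}$ and $\Sigma=\{0,1\}^h$.

Identify $[2^h]\times\Sigma$ with the field $\mathbb F$ of size $2^{2h}$. For $\omega\in\mathbb F^4$ and $e\in\mathbb F$, let $\chi_\omega(e)\in\{\pm1\}$ encode the first bit of $\omega_0+\omega_1e+\omega_2e^2+\omega_3e^3$. For uniform $\omega$, these signs are uniform and four-wise independent.

**Messages.** A message is the blank $\perp$, a *string* in $\Sigma$, or a *record*
$$(j,i,k,\sigma,\omega,b)\in[n^2]\times[h]\times[2^h]\times\Sigma\times\mathbb F^4\times\{\pm1\}^h.$$
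We call $j$ the *slot* of the record. There are at most $1+2^h+2^{13h}\le2^m$ messages.

**Decoder.** Given $n$ messages, $g$ applies the first of these rules that fits.

1. If there are at least two strings, take the first two. Output $2/3$ if they are equal. Otherwise output $1$ if their longest common prefix has even length, and $0$ if it has odd length.
2. If two records share a slot, take the lexicographically first such pair of positions. Write the records as $(j,i,k,\sigma,\omega,b)$ and $(j,i',k',\sigma',\omega',b')$. Output $(1-\kappa)/2$, where $\kappa=\chi_{\omega'}(k,\sigma)\,b'_i$.
3. Output $1/2$.

**String laws.** Let $\theta=1/(32n)$. For a binary word $w$ of length at most $h$, the law $P_w$ is blank with probability $1-\theta$. Otherwise it gives a uniform string extending $w$. For $w$ of even length less than $h$ and $s\in[0,1]$, put
$$P_{w,s}=(1-s)P_{w0}+sP_{w1}.$$
In particular, $P_{w,1/2}=P_w$.

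**Record laws.** Fix a resolution $R$, and consider arrays $W\in\Sigma^{[n^2]\times[h]\times[R^2]}$. They have $\nu=n^2hR^2$ entries. At most $2^\nu2^{3h\nu/4}$ arrays agree with a given one on at least a quarter of the entries. Greedy selection therefore gives a set $\mathcal C_R$ of arrays, any two of which agree on at most a quarter of the entries, with
$$\log|\mathcal C_R|\ge(h/4-1)\,\nu\log2\ge n^2h^2R^2/12.\tag{6}$$
Define
$$Z^W_{j,i}(\omega)=\frac1R\sum_{k=1}^{R^2}\chi_\omega(k,W_{j,i,k}).$$

The law $Q_W$ is blank with probability $63/64$. Otherwise it gives a record generated as follows.

- The coordinates $j\in[n^2]$, $i\in[h]$, $k\in[R^2]$ and $\omega$ are independent and uniform.
- The symbol is $\sigma=W_{j,i,k}$.
- Given these, the signs $b_1,\dots,b_h$ are independent, and $b_u$ has mean $\mathrm{clip}(Z^W_{j,u}(\omega)/4)$. Here clip is the projection onto $[-1,1]$.

**Hypotheses.** Let $\mathcal P$ consist of all the laws $P_w$ and, for every resolution $R$, the following:

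- the laws $P_{w,k/(8R)}$ for $0\le k\le8R$;
- the laws $Q_W$ and $(Q_W+Q_{W'})/2$ for $W,W'\in\mathcal C_R$.

This is a finite set of laws with rational probabilities, so each has a text description. Let $\mathcal H=\mathcal P^K$, with $f_\eta(a)=\eta_a$ and $r_\eta(a)=\phi(\eta_a)$ for $a\in[K]$. The fallback always returns $\perp$, and its decoder is the constant $v$. The problem has order $n$, and every feedback law is blank with probability at least $63/64$.

**Lemma 2.** *Let $R$ be a resolution and $s_k=k/(8R)$.*

1. *The value $\psi(s):=\phi(P_{w,s})$ does not depend on $w$. It satisfies $\psi(1/2)-\psi(0)>c_0$, and $\psi(s_k)-\psi(s_{k-1})\ge c_0/R$ for $1\le k\le2R$.*
2. *There is a number $\phi_R$ such that, for distinct $W,W'\in\mathcal C_R$,*
$$\phi(Q_W)\le\phi_R,\qquad\phi\big((Q_W+Q_{W'})/2\big)\ge\phi_R+c_0/R.$$

*Proof.* (1) Under a string law, the first rule applies with probability
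$$\rho\ge\binom n2\theta^2(1-\theta)^n\ge2^{-13}.$$
Let $e_l$ be the mean output of that rule on two uniform extensions of a word of length $l$. Then $e_h=2/3$ and $e_l=\frac12\mathbf 1\{l\text{ even}\}+\frac12e_{l+1}$. So $e_l=2/3$ for even $l$, and $e_l=1/3$ for odd $l$.

Under $P_{w,s}$, two strings differ immediately after $w$ with probability $2s(1-s)$, and the output is then $1$. Otherwise the mean output is $1/3$. Hence
$$\psi(s)=\frac{1-\rho}2+\rho\Big(\frac13+\frac43s(1-s)\Big).$$
The first difference in the statement is $\rho/3$. The second is $\rho(1-s_k-s_{k-1})/(6R)\ge\rho/(12R)$.

(2) Let $\rho'$ be the probability that the second rule applies. It is the same for all record laws and their midpoints. To bound it, give blank messages uniform slots too. Two slots coincide with probability at least $1-e^{-n(n-1)/(2n^2)}>1/8$. The first such pair consists of two records with probability $2^{-12}$. So $\rho'\ge2^{-15}$.

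Condition on the blank pattern and the slots. Suppose that the selected records have slot $j$ and come from $Q_W$ and $Q_{W'}$ respectively, where $W=W'$ is allowed. Averaging over $i$, $k$ and $b'$ gives
$$\mathbb E\kappa=\frac1{hR}\sum_{i=1}^h\mathbb E_\omega\big[Z^W_{j,i}\,\mathrm{clip}(Z^{W'}_{j,i}/4)\big].$$
Write $Z$ and $Z'$ for the two sums in one term. By four-wise independence, $\mathbb EZ^2=1$ and $\mathbb EZ'^4\le3$. Also, $\mathbb EZZ'$ is the fraction of $k$ with $W_{j,i,k}=W'_{j,i,k}$. Since $|\mathrm{clip}(x)-x|\le x^2/4$, Cauchy–Schwarz gives
$$\Big|\mathbb E[Z\,\mathrm{clip}(Z'/4)]-\tfrac14\mathbb EZZ'\Big|\le\frac{\mathbb E[|Z|Z'^2]}{64}\le\frac{\sqrt3}{64}\le\frac1{32}.$$
By symmetry, the selected slot is uniform. After averaging over it, $4R\,\mathbb E\kappa$ is within $1/8$ of the fraction of entries on which $W$ and $W'$ agree.

Under $Q_W$ this fraction is $1$, so $\mathbb E\kappa\ge7/(32R)$. Under a midpoint, each record chooses its array independently. The expected fraction is then at most $5/8$, so $\mathbb E\kappa\le6/(32R)$. In both cases $\phi=\frac12-\frac{\rho'}2\mathbb E\kappa$. Take $\phi_R=\frac12-\frac{7\rho'}{64R}$, and use $\rho'/64\ge c_0$. ∎

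### B.3 Complete Analysis

Fix any verifier. For an uncertain action $a$, define the Bayes risk and its midpoint gap:
$$G_a(p)=\min_{\eta\in\mathcal H}\mathbb E_{O\sim p}\,\ell(a,O,\eta),\qquad J_a(p,p')=G_a\Big(\frac{p+p'}2\Big)-\frac{G_a(p)+G_a(p')}2.$$
The function $G_a$ is concave, so $J_a\ge0$. It is 1-Lipschitz in total variation because $\ell\in[0,1]$.

By unbiasedness, every hypothesis with law $p$ at $a$ attains $G_a(p)$. This has two consequences. First, $D_a(\eta,\zeta)=0$ whenever $\eta$ and $\zeta$ have the same law at $a$, and the same holds at the fallback. Second, if $\eta$, $\eta'$ and $\zeta$ have laws $p$, $p'$ and $(p+p')/2$ at $a$, then
$$D_a(\eta,\zeta)+D_a(\eta',\zeta)=2J_a(p,p').\tag{7}$$

**Lemma 3.** *For each uncertain action $a$, there is a word $w_a$ of even length less than $h$ with*
$$J_a(P_{w_a0},P_{w_a1})\le J_0:=\frac1{16nh}.$$

*Proof.* Let $Y$ be a uniform string. Each $P_w$ with $|w|<h$ is the midpoint of $P_{w0}$ and $P_{w1}$, so
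$$\sum_{l=0}^{h-1}\mathbb E\,J_a(P_{Y_{1:l}0},P_{Y_{1:l}1})=G_a(P_\emptyset)-\mathbb E\,G_a(P_Y)\le\theta.$$
The inequality holds because all string laws are within $\theta$ of each other in total variation. The summands are nonnegative, so one of the $h/2$ terms with even $l$ is at most $2\theta/h=J_0$. Some word of that length then satisfies the bound. ∎

**Lemma 4.** *For every resolution $R$ and every $\alpha\ge0$, at least one of the following holds.*

- **(I)** $\log N_\ell(\alpha)\ge Kn^2h^2R^2/12$.
- **(II)** *There are hypotheses $\eta,\zeta$ with $D_a(\eta,\zeta)\le\alpha$ at every action. Under $\eta$, every uncertain action has reward at most $\phi_R$. Under $\zeta$, some uncertain action has reward at least $\phi_R+c_0/R$.*

*Proof.* Consider the $|\mathcal C_R|^K$ hypotheses whose coordinates all have the form $Q_W$ with $W\in\mathcal C_R$. If (I) fails, then by (6) two of them lie within $\alpha$ of the same cover element $\eta_0$. At some action $a$, they have laws $Q_W$ and $Q_{W'}$ with $W\ne W'$.

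Use $\eta_0$ as a candidate in the minimum defining $G_a$. This gives
$$G_a\Big(\frac{Q_W+Q_{W'}}2\Big)\le\frac{G_a(Q_W)+G_a(Q_{W'})}2+\alpha.$$
Let $\zeta$ be either of the two hypotheses, with its coordinate $a$ replaced by this midpoint. By (7), changing that coordinate of $\zeta$ to one of $Q_W,Q_{W'}$ gives a hypothesis $\eta$ with $D_a(\eta,\zeta)\le\alpha$. At every other action the excess loss is zero. Lemma 2(2) gives the claims about rewards. ∎

**Proof of Theorem 2.** (1) For each uncertain $a$, take $\eta$ and $\zeta$ that agree outside $a$ and have laws $P_{w_a,0}$ and $P_{w_a,1/2}$ at $a$. By Lemma 2(1), their rewards at $a$ differ by more than $c_0$. By (7) and Lemma 3, $D_a(\eta,\zeta)\le2J_0$. The excess loss is zero at all other actions.

List each uncertain action $\lfloor c_0^2/(2J_0)\rfloor+1$ times. These pairs witness Definition 2 for this sequence with $\epsilon'=c_0$. Hence $d_\ell(\epsilon)\ge8c_0^2Knh$ for all $\epsilon\le c_0$.

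(2) Let $2^{-m/40}\le\epsilon\le c_0/2$ and $R=\lfloor c_0/(2\epsilon)\rfloor$. Then $R$ is a resolution, $R\ge c_0/(4\epsilon)$ and $c_0/R>\epsilon$. If $\alpha\le\epsilon^2/d_\ell(\epsilon)$, alternative (II) contradicts (1). So (I) holds, and the claim follows from $h\ge m/20$. ∎

## Appendix C Regret Analysis

The range of $T$ in Theorem 3 implies $m\ge120$, $n\le2^{m/40}$ and $m\ge\log_2(2nT)$. Put
$$\epsilon_*=(K^3n^4m^4/T)^{1/6}\in[T^{-1/6},1].$$
The rate to be proved is $\epsilon_*T$.

### C.1 Upper Bound

Use the verifier of Theorem 1 at accuracy $\epsilon_*$. Since $\log T\le m$, we have $\beta_T\le C\sqrt{KT}\,nm/\epsilon_*$.

For a fixed $\eta$, the process
$$L_t(\eta)-L_t(\eta^*)-\sum_{i<t}D_{A_i}(\eta^*,\eta)$$
is a martingale whose increments lie in predictable intervals of length 2. By the Azuma–Hoeffding inequality, its absolute value exceeds $\sqrt{2t\Lambda_t}$ with probability at most $2e^{-\Lambda_t}$. Take a union bound over $t$ and an $\alpha$-cover, and then pass to all hypotheses at a cost of $2\alpha t$. With probability at least $1-1/T$, the absolute value is at most $\beta_t$ for all $t$ and $\eta$.

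On this event $\eta^*$ survives, and every hypothesis surviving at time $t$ satisfies $\sum_{i<t}D_{A_i}(\eta^*,\eta)\le2\beta_T$. Let $\eta_t$ be the optimistic hypothesis. The regret in round $t\ge1$ is at most $w_t=r_{\eta_t}(A_t)-r_{\eta^*}(A_t)$.

If $w_t>\epsilon_*$, then $A_t$ is uncertain. If it has also been played $k\ge1$ times before, then (4) gives $kw_t^2\le Cnm\beta_T$. Summing over $k$, and then over actions by Cauchy–Schwarz,
$$\mathrm{Regret}(T)\le K+2+\epsilon_*T+C\sqrt{Knm\beta_TT}\le C\epsilon_*T.$$
The last step uses $\epsilon_*^{3/2}=K^{3/4}nm\,T^{-1/4}$. This proves Theorem 3(1). ∎

### C.2 Lower Bound

We work with the problem of Appendix B and any verifier. The first lemma refines Lemma 3 to a fine grid, at one reward level shared by many actions.

**Lemma 5.** *For every resolution $R$, there are an index $k$ with $R\le k<2R$ and a set $\mathcal S$ of at least $K/2$ uncertain actions such that*
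$$J_a(P_{w_a,s_{k-1}},P_{w_a,s_{k+1}})\le3J_0/R^2\qquad\text{for all }a\in\mathcal S.$$

*Proof.* Let $G(s)$ be $\frac1K\sum_aG_a(P_{w_a,s})$ minus the affine function that agrees with it at $0$ and $1$. Then $G$ is concave and vanishes at the endpoints. By Lemma 3, $G(1/2)\le J_0$, and therefore $0\le G\le2J_0$.

The increments $\delta_k=G(s_k)-G(s_{k-1})$ are nonincreasing. Thus
$$\delta_R\le\frac{G(s_R)}R\le\frac{2J_0}R,\qquad\delta_{2R}\ge-\frac{G(s_{2R})}{6R}\ge-\frac{J_0}{3R}.$$
By telescoping, some $k$ with $R\le k<2R$ has $\delta_k-\delta_{k+1}\le3J_0/R^2$. This difference is twice the average over $a$ of the gaps in the statement. Markov's inequality finishes the proof. ∎

**Lemma 6.** *Fix $\eta^*$ and $\zeta$. With probability at least $1-1/(2T)$, the hypothesis $\zeta$ passes the elimination test at every time $t$ for which*
$$\sum_{i<t}D_{A_i}(\eta^*,\zeta)\le\tfrac14\sqrt{2t\Lambda_t}+\alpha t.$$

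*Proof.* If $t<2\Lambda_t$, then $\beta_t\ge t$ and every hypothesis passes. So suppose that $t\ge2\Lambda_t$.

For a cover element $\eta_0$, put $Y_i=\ell(A_i,O_i,\zeta)-\ell(A_i,O_i,\eta_0)\in[-1,1]$. Given the past and $A_i$, the mean of $Y_i$ is at most $D_{A_i}(\eta^*,\zeta)$, by unbiasedness. Its variance is at most $1/16$, because $O_i$ is blank with probability at least $63/64$.

We use Freedman's (1975) inequality. For a martingale starting at zero, with increments of absolute value at most $b$ and total conditional variance at most $V$, the final value exceeds $x>0$ with probability at most $\exp(-x^2/(2V+2bx/3))$.

Apply it to the centered $Y_i$, with $b=2$, $V=t/16$ and $x=\frac34\sqrt{2t\Lambda_t}\le\frac34t$. The probability is at most $e^{-\Lambda_t}$. Summing over the cover and over $t$ gives less than $1/(2T)$.

Outside this event, compare $\zeta$ with the cover element nearest to a minimizer of $L_t$. This gives
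$$L_t(\zeta)-\min_\eta L_t(\eta)\le\sum_{i<t}D_{A_i}(\eta^*,\zeta)+\tfrac34\sqrt{2t\Lambda_t}+\alpha t.$$
Under the stated condition, the right side is at most $\beta_t$. ∎

**Proof of Theorem 3(2).** Let $R=\lfloor1/\epsilon_*\rfloor$. This is a resolution, and $R\ge1/(2\epsilon_*)$. Apply Lemma 4.

*Case (II).* Let the truth be $\eta$, and set $v=\phi_R+c_0/(2R)$. By Lemma 6, with probability at least $1/2$ the hypothesis $\zeta$ survives throughout. It gives some uncertain action a reward above $v$, so HELiX never plays the fallback after round 0. Every uncertain action costs at least $c_0/(2R)$ per play. The regret is therefore at least $(T-1)c_0/(4R)\ge c\epsilon_*T$.

*Case (I).* Here $\Lambda_t\ge\Lambda:=Kn^2h^2R^2/12$ for all $t$. Take $k$ and $\mathcal S$ from Lemma 5. Let
$$\eta^*_a=P_{w_a,s_{k-1}}\quad\text{for all }a\in[K],\qquad v=\frac{\psi(s_{k-1})+\psi(s_k)}2.$$
For $a\in\mathcal S$, obtain $\zeta^a$ from $\eta^*$ by changing coordinate $a$ to $P_{w_a,s_k}$. By (7),
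$$D_a(\eta^*,\zeta^a)\le6J_0/R^2\le\gamma:=\frac1{nhR^2},$$
and the excess loss is zero at every other action. While some $\zeta^a$ survives, HELiX avoids the fallback. By Lemma 2(1), it then loses at least $c_0/(2R)$ per round.

With probability at least $1-K/(2T)\ge1/2$, Lemma 6 holds for all the $\zeta^a$. On this event, eliminating $\zeta^a$ at time $t$ requires at least $\lambda\sqrt t$ earlier plays of $a$, where $\lambda=\sqrt{2\Lambda}/(4\gamma)$.

Let $t_1\le t_2\le\cdots$ be the elimination times of these hypotheses. They concern different actions, so
$$t_i\ge\lambda\sum_{j\le i}\sqrt{t_j}.$$
We claim that $\sqrt{t_i}\ge i\lambda/2$. The displayed inequality gives $\sqrt{t_i}\ge\lambda$. Together with the claim for smaller indices, it also gives
$$\Big(\sqrt{t_i}-\frac\lambda2\Big)^2\ge\frac{\lambda^2(i^2-i+1)}4\ge\frac{\lambda^2(i-1)^2}4.$$
The claim follows by induction.

Since $|\mathcal S|\ge K/2$, some $\zeta^a$ survives in every round before time
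$$t^*=\frac{K^2\lambda^2}{16}=\frac{K^3n^4h^4R^6}{1536}\ge\max\{2,cT\}.$$
The regret is therefore at least $(\min\{T,t^*\}-1)\,c_0/(4R)\ge c\epsilon_*T$. ∎

## Appendix D Proofs of the Remaining Statements

**Proof of Proposition 1.** Given $n$ messages for action $a$, let $\hat\eta$ minimize the empirical loss over a smallest $(\gamma/2)$-cover, and output $r_{\hat\eta}(a)$.

Let $\eta$ be the truth, and let $\eta_0$ be a cover element within $\gamma/2$ of it. Take any cover element whose reward at $a$ is wrong by more than $\epsilon$. By (1), its expected loss exceeds that of $\eta_0$ by at least $\gamma/2$. By Hoeffding's inequality, it is selected with probability at most $e^{-n\gamma^2/8}$.

A union bound shows that the output is within $\epsilon$ of $r_\eta(a)$ with probability at least $1-\epsilon$. Its mean is therefore within $2\epsilon$. ∎

**Proof of Corollary 1.** Let $c_1\le1$ be the constant of Theorem 2. We use that $d_\ell$ is nonincreasing.

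(1) Put $\epsilon_1=T^{-1/2}$, which lies in $[2^{-m/40},c_1]$ when $C$ is large enough. If $d_\ell(\epsilon_1)\ge T$, then $\mathfrak B\ge T$. Otherwise $\alpha=T^{-2}\le\epsilon_1^2/d_\ell(\epsilon_1)$. Theorem 2 then gives $\log N_\ell(\alpha)\ge c_1T$ and $d_\ell(\epsilon_1)\ge1$, so $\mathfrak B\ge cT$.

(2) Put $\epsilon_1=c_1(K^3n^4m^4/T)^{1/6}$, which lies in $[T^{-1/2},c_1]$ when $C$ is large enough. Suppose that $\mathfrak B<\epsilon_1T$. Then $\epsilon<\epsilon_1$, and hence
$$d_\ell(\epsilon_1)\,\beta_T<\epsilon_1^2T.\tag{8}$$
Since $\beta_T\ge\alpha T$, this implies $\alpha<\epsilon_1^2/d_\ell(\epsilon_1)$. So both parts of Theorem 2 apply at accuracy $\epsilon_1$. Substitute them into (8), using $\beta_T\ge\sqrt{T\log N_\ell(\alpha)}$. This gives $c_1^3K^3n^4m^4<\epsilon_1^6T$, that is, $c_1^3<c_1^6$, which is false.

(3) Repeat the argument with $\epsilon_1=c_1(K^2n^3m^3/T)^{1/4}$ and the replacement radius. Now (8) gives $c_1^2K^2n^3m^3<\epsilon_1^4T$, that is, $c_1^2<c_1^4$, which is again false. ∎
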